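# Accelerated Methods for Saddle-Point Problems Affine in the Dual Variable: Dimension and Conditioning Enter Additively

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saddle-point problem with bilinear coupling and $m$ dual variables can be solved by reading its matrix once and then running an accelerated method. For condition number $\kappa$, this takes $\tilde O(m+\sqrt\kappa)$ first-order oracle calls. For nonlinear couplings, the standard methods that need no dual strong concavity take $\tilde O(m\sqrt\kappa)$ calls. This work treats couplings that are convex and smooth on the whole primal space and affine in a dual variable ranging over any convex compact set. Lagrangians of smooth convex programs with bounded multipliers are the main example. The composite terms are given explicitly, auxiliary bilinear problems are solved exactly, and only calls to the exact oracle of the coupling are counted. The main result is a deterministic method that needs $\tilde O(m+\sqrt\kappa)$ calls, whatever the size of the mixed derivatives. In high primal dimension, this is optimal among deterministic methods up to logarithmic factors, and up to a constant when $m\ln^3(2\kappa)\le\sqrt\kappa$. Problems without strong convexity are also covered.

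**Keywords:** saddle-point problem, accelerated method, functional constraints, oracle complexity, Jacobian approximation.

## 1. INTRODUCTION

Alkousa, Gasnikov, Dvinskikh, Kovalev, and Stonyakin [1] studied the problem
$$\min_x\max_y\ \{r(x)+F(x,y)-h(y)\}$$
and asked when a nonlinear coupling $F$ is no more expensive than a bilinear one. For smooth strongly convex–strongly concave problems of unrestricted dimension, this question was recently answered in [2]. The answer involves the ratio $L_{xy}/\sqrt{\mu\mu_y}$, where $L_{xy}$ bounds the mixed derivatives and $\mu,\mu_y$ are the strong convexity constants of $r,h$.

For the Lagrangian of a convex program with $m$ constraints, $\mu_y=0$ and this ratio is infinite. The relevant parameter is then $m$. If the constraints are affine, their matrix is recovered in $m+1$ oracle calls, and after that they need no further calls. We ask whether nonlinear constraints are equally cheap.

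Two approaches to nonlinear constraints are standard. The first linearizes all constraints at every step of an accelerated method [3, Section 2.3], [4]. It is optimal if a whole Jacobian counts as one call. However, a Jacobian amounts to about $m$ gradients of the Lagrangian. The distinction matters in automatic differentiation, where one such gradient costs a constant multiple of evaluating the functions [8].

The second approach combines a cutting-plane method in $y$ with an accelerated method in $x$; see Gladin et al. [5] and Xu [6]. Xu concluded that $O(1)$ constraints leave the unconstrained rate almost unchanged. Fomin and Gasnikov [7] showed how to avoid accurate inner solutions in such schemes. The cutting-plane approach also handles couplings that are not affine in $y$. To our knowledge, in all bounds of either type the dimension multiplies $\sqrt\kappa$.

**Table 1.** Oracle calls for couplings affine in $y$, with $\mu>0$ and logarithmic factors omitted.

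| Approach | Calls | Additional condition |
|---|---|---|
| Dimension-free method [2] | $\sqrt\kappa+L_{xy}/\sqrt{\mu\mu_y}$ | $\mu_y>0$, $L_{xy}<\infty$ |
| Full linearization [3, 4] | $m\sqrt\kappa$ | |
| Cutting planes [5, 6] | $m\sqrt\kappa$ | |
| Reading the matrix once | $m+\sqrt\kappa$ | bilinear coupling |
| **Theorem 1** | $m+\sqrt\kappa$ | |

We replace the product by a sum, under the assumptions of Section 2. Consequently, nearly $\sqrt\kappa$ smooth convex constraints can be imposed without changing the order of the oracle complexity. Here $\kappa$ refers to the Lagrangian, uniformly over a bounded set of multipliers.

The method keeps a prediction of the Jacobian and tests it along two directions per trial step. A failed test corrects the prediction and adds its squared error to the dual proximal term. The key estimate shows that all these penalties are covered by terms that the usual analysis of acceleration discards. To obtain such terms on every time scale, we mix earlier iterates into the current one on a binary schedule. A determinant argument then bounds the number of failed tests by $\tilde O(m)$.

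Several ingredients are borrowed. These are the similar triangles scheme [9], the extragradient correction of an inexact proximal step [10], rank-one secant updates [11], and the determinant potential of online learning [12]. Learning a matrix from rejected steps is used in [13], and binary update schedules are used in interior-point methods [14]. Related ways of saving derivative evaluations are adjoint-based Jacobian updates [15] and lazy Hessians [16].

Section 2 states the problem and the results. Section 3 describes one stage of the method, and Section 4 assembles the stages. The lemmas and the lower bound are proved in the Appendices.

## 2. PROBLEM STATEMENT AND MAIN RESULTS

Consider the problem
$$\min_{x\in\mathbb R^n}P(x),\qquad P(x)=\max_{y\in Y}S(x,y),\qquad S(x,y)=r(x)+F(x,y)-h(y).\tag{1}$$
The norm $\|\cdot\|$ is Euclidean, and $\|y\|_M^2=\langle My,y\rangle$. We make the following assumptions.

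1. The set $Y\subset\mathbb R^m$ is nonempty, convex, and compact. The function $h$ is convex and continuous on $Y$.
2. The coupling has the form $F(x,y)=f_0(x)+\langle y,f(x)\rangle$. For each $y\in Y$, the function $F(\cdot,y)$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$.
3. The function $r$ is proper, closed, and $\mu$-strongly convex, where $0\le\mu\le L$. It may include the indicator of a convex set.
4. We are given $L$, $\mu$, a point $x^{\rm in}$, and a number $R>0$ such that $\|x^{\rm in}-x^*\|\le R$ for some minimizer $x^*$ of $P$.

Write $P^*=P(x^*)$. A point $x$ is an *$\varepsilon$-solution* if $P(x)-P^*\le\varepsilon$.

One *oracle call* at $(x,y)\in\mathbb R^n\times Y$ returns $F(x,y)$, $\nabla_xF(x,y)$, and $\nabla_yF(x,y)=f(x)$. It thus reveals the affine function $F(x,\cdot)$ and one gradient in $x$. The objects $r,h,Y$ are known. Computations involving only these objects and stored data are exact and are not counted. As with full linearization, they include bilinear saddle-point problems with an explicit matrix.

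For $0<\varepsilon\le LR^2$, put
$$\kappa=\frac{LR^2}{\max\{\mu R^2,\varepsilon\}},\qquad \lambda=\ln\Big(2+\frac{\mu R^2}{\varepsilon}\Big).$$
Thus $\kappa=L/\mu$ if $\varepsilon\le\mu R^2$, and $\kappa=LR^2/\varepsilon$ if $\mu=0$. Without a dual variable, the optimal complexity is of order $\sqrt\kappa\,\lambda$.

**Theorem 1.** *Under assumptions 1–4, Algorithm 2 finds an $\varepsilon$-solution of (1) in*
$$O\Big((m+\sqrt\kappa)\,\lambda+m\ln^2(2\kappa)\ln(2m\kappa)\Big)\tag{2}$$
*oracle calls. The implied constant is absolute.*

The bound does not depend on the shape of $Y$, on $h$, or on the size of $f$ and its Jacobian. For $\mu=0$, it is $O\big(\sqrt{LR^2/\varepsilon}+m\ln^3(2mLR^2/\varepsilon)\big)$.

**Theorem 2.** *Fix $m\ge1$ and $L,\mu,R,\varepsilon$ as above, and let $n$ be sufficiently large. Any deterministic method that finds an $\varepsilon$-solution of every problem satisfying assumptions 1–4 needs $\Omega(m+\sqrt\kappa\,\lambda)$ calls in the worst case. This holds even if $f$ is affine.*

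Theorem 2 uses standard constructions [3, 17, 18]; see Appendix A4. Comparing the two theorems gives the following answer to the question of [1] for this class.

**Corollary 1.** *Under assumptions 1–4 and in high primal dimension, the deterministic complexities for nonlinear $f$ and for affine $f$ agree up to logarithmic factors. Both are $\Theta(\sqrt\kappa\,\lambda)$ if $m\ln^3(2\kappa)\le\sqrt\kappa$. They can be of this order only if $m=O(\sqrt\kappa\,\lambda)$.*

**Corollary 2.** *Let $r$ satisfy assumption 3, and let $f_0,\dots,f_m$ be convex on $\mathbb R^n$ with $L_i$-Lipschitz gradients. Consider the program*
$$\min\{r(x)+f_0(x):\ f_i(x)\le0,\ i=1,\dots,m\}.$$
*Suppose that its Lagrangian has a saddle point $(x^*,y^*)$ with $\|x^{\rm in}-x^*\|\le R$ and $\|y^*\|_1\le\Gamma$, where the constants are known. Put $L=\max\{\mu,\ L_0+(\Gamma+1)\max_{i\ge1}L_i\}$. Then the number of calls in (2) suffices to find a point whose objective value exceeds the optimum by at most $\varepsilon$ and which violates each constraint by at most $\varepsilon$.*

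**Proof.** Take $h=0$ and $Y=\{y\ge0:\|y\|_1\le\Gamma+1\}$. With $v(x)=\max\{0,f_1(x),\dots,f_m(x)\}$, we have $P=r+f_0+(\Gamma+1)v$. The saddle-point inequality gives $r+f_0+\Gamma v\ge P(x^*)$. Hence $x^*$ minimizes $P$, and both $v(x)$ and $r(x)+f_0(x)-P^*$ are at most $P(x)-P^*$. Apply Theorem 1. ∎

Taking $Y$ to be the standard simplex gives bound (2) for minimizing $r+\max_i f_i$ with $m$ convex $L$-smooth functions $f_i$.

## 3. ACCELERATED METHOD WITH A PREDICTED JACOBIAN

The assumptions and the oracle are invariant under affine changes of $y$. After passing to the affine hull of $Y$ and applying John's theorem, we may assume that
$$\{y:\|y\|\le1/m\}\subset Y\subset\{y:\|y\|\le1\}.\tag{3}$$
If $Y$ is a single point, we add a dummy dual variable. For fixed $x$, the affine map $y\mapsto\nabla_xF(x,y)$ is determined by $m+1$ calls.

Each stage is applied to a positive multiple of problem (1). In this section and in Appendices A1 and A2, the symbols $r,F,h,S,P$ refer to that multiple. Its strong convexity constant is denoted by $\sigma\ge0$. Its smoothness constant is assumed to be at most $\Lambda$, where
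$$N=2^K,\quad K\ge2,\qquad \Lambda=\frac{N^2}{16},\qquad a=\frac2N,\qquad \gamma=\frac1{8\Lambda K^2}.$$
In particular, $\Lambda a^2=1/4$.

### 3.1. The binary schedule

For $1\le t\le N$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $\pi(t)=t-2^{\nu(t)}$. Let $I(t)$ consist of the positive numbers among $t,\pi(t),\pi(\pi(t)),\dots$. Then $|I(t)|\le K$. Each $i\ge1$ equals $\pi(t)$ for at most $K$ values of $t$.

Given $x_0,\dots,x_{t-1}$ and the current primal center $z$, define
$$b_{t,0}=1+(t-1)a,\qquad b_{t,l}=\frac1K\quad(1\le l\le\nu(t)),\qquad W_t=a+\sum_{l=0}^{\nu(t)}b_{t,l},$$
$$q_t=\frac1{W_t}\Big(az+\sum_{l=0}^{\nu(t)}b_{t,l}\,x_{t-2^l}\Big).\tag{4}$$
We also use two affine functions of $y$:
$$j_t(y)=\frac1K\Big[F(x_{\pi(t)},y)+F(q_t,y)-2F\Big(\frac{x_{\pi(t)}+q_t}2,y\Big)\Big],\tag{5}$$
$$c_t(y)=W_tF(q_t,y)-\sum_{l=0}^{\nu(t)}b_{t,l}F(x_{t-2^l},y)+j_t(y).\tag{6}$$

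Put $q_0=x_0$, $G_t(y)=\nabla_xF(q_t,y)$, and $D_t=G_t-G_{\pi(t)}$. Then
$$G_t=G_0+\sum_{i\in I(t)}D_i.$$
Only $G_0$ is computed in full. Each increment $D_i$ is replaced by an affine estimate $H_i$, which gives a prediction $\widehat G$ of $G_t$. For a unit vector $s$ and a step $\tau>0$, the prediction error is measured by
$$\rho_s(y)=\frac{F(q_t+\tau s,y)-F(q_t,y)}{\tau}-\langle\widehat G(y),s\rangle.\tag{7}$$
This function is affine in $y$, and one additional call determines it completely.

### 3.2. One stage

Below, $k$ counts trials from the start of the whole method and is never reset. The normalization of a zero vector means an arbitrary fixed unit vector.

**Algorithm 1.** One stage.

1. **Input:** $x_0\in\operatorname{dom}r$, $z\in\mathbb R^n$, $w\in Y$, a matrix $M\succ0$, and numbers $B>0$, $N=2^K$.
2. Compute $G_0$ and set $H_1=\dots=H_N=0$. For $t=1,\dots,N$, perform lines 3–8.
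3. Form $q_t,j_t,c_t$ by (4)–(6).
4. **Trial.** Increase $k$ by one and set
$$\tau=\frac1k\sqrt{\frac B\Lambda},\qquad \widehat G=G_0+\sum_{i\in I(t)}H_i,\qquad \widetilde G(y)=\widehat G(y)-\widehat G(w)+G_t(w).$$
5. Find the saddle point $(u,v)$ of the bilinear model
$$\min_{x}\max_{y\in Y}\Big\{ar(x)+\tfrac12\|x-z\|^2+a\langle\widetilde G(y),x-z\rangle+c_t(y)-ah(y)-\tfrac12\|y-w\|_M^2\Big\}.\tag{8}$$
6. Put $\delta=u-z$, $g=a(G_t(v)-\widetilde G(v))$, $s_1=\delta/\|\delta\|$, and $s_2=g/\|g\|$. Check whether
$$a\|\nabla\rho_s\|_{M^{-1}}\le\tfrac12\quad\text{for both }s=s_1\text{ and }s=s_2.\tag{9}$$
7. **Rejection.** If (9) fails, choose an $s$ for which it fails and put $\rho=\rho_s$. Make the following updates in order and return to line 4:
$$H_i(y)\leftarrow H_i(y)+\frac{\rho(y)}K\,s\quad(i\in I(t)),$$
$$w\leftarrow\arg\min_{y\in Y}\{\|y-w\|_M^2+\gamma\rho(y)^2\},\qquad M\leftarrow M+\gamma\nabla\rho\,\nabla\rho^{\mathsf T}.$$
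8. **Acceptance.** Put $u_t=u$, $\delta_t=\delta$, $x_t=q_t+a\delta/W_t$, and $d=a\|\delta\|\nabla\rho_{s_1}$. Replace $z$ by $u-g$. Replace $w$ by the projection of $v+M^{-1}d$ onto $Y$ in the norm $\|\cdot\|_M$.
9. **Output:** $x_N$, $\bar u=\frac1N\sum_tu_t$, and the final $z,w,M$.

Model (8) is strongly convex–strongly concave, so its saddle point exists and is unique. A trial uses four calls: one each for $G_t(w)$, $G_t(v)$, $\rho_{s_1}$, and $\rho_{s_2}$. A step uses three further calls, at $q_t$, at the midpoint in (5), and at $x_t$.

### 3.3. Estimates for a stage

Let $\theta_k=1/(4k^2)$, so that $\sum_k\theta_k<1/2$. With $t[l]=2^l\lfloor t/2^l\rfloor$, define
$$V_t(y)=(1+ta)\big(S(x_t,y)-P^*\big)+\frac1K\sum_{l=1}^K\big(S(x_{t[l]},y)-P^*\big),$$
$$U(y)=\tfrac12\|z-x^*\|^2+\tfrac12\|w-y\|_M^2.$$
Note that
$$V_0(y)=2\big(S(x_0,y)-P^*\big),\qquad V_N(y)=4\big(S(x_N,y)-P^*\big).\tag{10}$$

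**Lemma 1.** *Let $U$ and $U^+$ denote the values before and after trial $k$, made in step $t$, and let $y\in Y$. If the trial is rejected, then*
$$U^+(y)\le U(y)+\frac\gamma2\rho(y)^2.$$
*If it is accepted, then*
$$V_t(y)+U^+(y)+j_t(y)+\frac18\|\delta_t\|^2+\frac{a\sigma}2\|u_t-x^*\|^2\le V_{t-1}(y)+U(y)+\theta_kB.$$

In the next lemma, $\sum_{\rm rej}$ runs over the rejections made so far in the stage.

**Lemma 2.** *At any moment of step $t$ and for every $y\in Y$,*
$$\sum_{\rm rej}\rho(y)^2\le2K\sum_{i=1}^t\|D_i(y)\|^2+4\Lambda B\sum_{\rm rej}\theta_k.\tag{11}$$
*After step $t$ is completed,*
$$\sum_{i=1}^t\|D_i(y)\|^2\le8\Lambda K\sum_{i=1}^t\Big(j_i(y)+\frac1{16}\|\delta_i\|^2\Big).\tag{12}$$

By the choice of $\gamma$, inequalities (11) and (12) give
$$\frac\gamma2\sum_{\rm rej}\rho(y)^2\le\sum_{i=1}^t\Big(j_i(y)+\frac1{16}\|\delta_i\|^2\Big)+B\sum_{\rm rej}\theta_k.$$
Thus the accepted trials cover the penalties, separately for every $y$. Let $U_t$ be the value of $U$ after step $t$, and let $\Theta_t$ be the sum of $\theta_k$ over the trials of steps $1,\dots,t$. Summing Lemma 1 over these trials, we obtain
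$$V_t(y)+U_t(y)+\sum_{i=1}^t\Big(\frac1{16}\|\delta_i\|^2+\frac{a\sigma}2\|u_i-x^*\|^2\Big)\le V_0(y)+U_0(y)+\Theta_tB.\tag{13}$$

## 4. THE COMPLETE METHOD AND ITS COMPLEXITY

We return to the original scaling of (1).

**Algorithm 2.** Accelerated method for problem (1).

1. Compute the map $\nabla_xF(x^{\rm in},\cdot)$, and let $x$ minimize
$$Q(x')=r(x')+\max_{y\in Y}\big\{F(x^{\rm in},y)+\langle\nabla_xF(x^{\rm in},y),x'-x^{\rm in}\rangle-h(y)\big\}+\frac L2\|x'-x^{\rm in}\|^2.$$
2. Set $z=x^{\rm in}$, $w=0$, $M=R^2I$, $A=1/L$, $B=R^2$, and $k=0$.
3. Perform lines 4 and 5 a total of $T=\lceil\log_2(2LR^2/\varepsilon)\rceil$ times.
4. Let $N$ be the least power of two with $N\ge4\sqrt{AL}$. Apply Algorithm 1 to the function $AS$ with $x_0=x$. Set $x=x_N$ and keep the returned $z,w,M$.
5. If $A\mu<1$, double $A$. Otherwise, set $z=\bar u$ and halve both $M$ and $B$.
6. **Output:** $x$.

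The matrix $M/B$ changes only at rejections. This allows us to count the rejections over all stages at once.

At the start of a stage, consider the potential
$$\Pi(y)=2A\big(S(x,y)-P^*\big)+\tfrac12\|z-x^*\|^2+\tfrac12\|w-y\|_M^2.$$
It equals $V_0(y)+U_0(y)$ for that stage.

The function $Q$ is $L$-strongly convex, and $P\le Q\le P+\frac L2\|\cdot-x^{\rm in}\|^2$. Therefore the point found in line 1 satisfies
$$P(x)-P^*+\frac L2\|x-x^*\|^2\le\frac{LR^2}2.\tag{14}$$
Together with (3), this gives $\Pi(y)\le2B$ initially.

Now suppose that a stage has been completed. For this stage $\sigma=A\mu$ and $Na=2$. By (10), (13), and Jensen's inequality,
$$4A\big(S(x_N,y)-P^*\big)+U_N(y)+A\mu\|\bar u-x^*\|^2\le\Pi(y)+\Theta_NB.$$
If $A\mu<1$, the new potential is at most the left-hand side. If $A\mu\ge1$, it is at most half the left-hand side, and $B$ is halved. In both cases $\Pi(y)/B$ increases by at most $\Theta_N$. Hence, initially and after every completed stage,
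$$\Pi(y)\le\Big(2+\sum_{i\le k}\theta_i\Big)B\le\frac52B\qquad\text{for all }y\in Y.\tag{15}$$

We have $A<2/\mu$ when $\mu>0$. During the stages, we also have $AL\le2^{T-1}<2LR^2/\varepsilon$. Thus $AL\le2\kappa$, and every stage satisfies
$$N\le\bar N:=8\sqrt{2\kappa},\qquad K\le\bar K:=\log_2\bar N.$$

**Lemma 3.** *The total number $J$ of rejections in Algorithm 2 satisfies*
$$J\le9\bar K^2\,m\ln\big(1+3Tm^2\bar N^3\big).$$
*In particular, every stage terminates.*

**Proof of Theorem 1.** Each stage halves $B/A$, whose initial value is $LR^2$. Maximizing (15) over $y$ after the last stage gives
$$P(x)-P^*\le\frac{5B}{4A}=\frac54\,2^{-T}LR^2\le\varepsilon.$$

The number of oracle calls is at most
$$(T+1)(m+1)+7\sum_{\rm stages}N+4J.\tag{16}$$
Since $LR^2/\varepsilon=\kappa\max\{1,\mu R^2/\varepsilon\}$, we have $T=O(\ln(2\kappa)+\lambda)$.

In the stages with $A\mu<1$, the parameter $A$ doubles, so their lengths sum to $O(\sqrt\kappa)$. If stage $p\in\{0,\dots,T-1\}$ has $A\mu\ge1$, then $L/\mu\le2^p<2LR^2/\varepsilon$. There are $O(\lambda)$ such stages. Hence $\sum N=O(\sqrt\kappa\,\lambda)$.

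Finally, $\ln T\le\ln(\bar K^2)+T/\bar K^2$, so Lemma 3 gives
$$J=O\big(mT+m\ln^2(2\kappa)\ln(2m\kappa)\big).$$
Substituting these estimates into (16) proves (2). ∎

## 5. CONCLUSIONS

For smooth convex couplings that are affine in a bounded $m$-dimensional dual variable, with explicit composite terms, nonlinearity changes the deterministic oracle complexity by at most logarithmic factors. The method computes only $O(\ln(2LR^2/\varepsilon))$ full Jacobians.

We do not know whether the logarithmic factors attached to $m$ in (2) are necessary. Inexact oracles and inexact solutions of (8) have not been analyzed. The proof relies on the affine dependence on $y$, which lets one call reveal the entire function (7) and makes its square a convex penalty. No claim is made for general concave dependence on $y$.

## APPENDICES

### A1. PROOF OF LEMMA 1

For a rejected trial, the function $\|y-w\|_M^2+\gamma\rho(y)^2$ is a nonnegative quadratic with Hessian $2M^+$, and $w^+$ minimizes it on $Y$. Its value at $y\in Y$ is therefore at least $\|y-w^+\|_{M^+}^2$. This proves the first assertion.

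For the second, we need two auxiliary facts.

**Proposition 1.** *For all $y\in Y$,*
$$c_t(y)\le aF(x^*,y)+a\langle G_t(y),z-x^*\rangle.\tag{A1}$$

**Proof.** Fix $y$ and let $\ell(x)=F(q_t,y)+\langle G_t(y),x-q_t\rangle$. By convexity, $\ell\le F(\cdot,y)$. By (4) and (6),
$$c_t(y)=a\ell(z)-\sum_{l=0}^{\nu(t)}b_{t,l}\big[F(x_{t-2^l},y)-\ell(x_{t-2^l})\big]+j_t(y).$$
All the brackets are nonnegative. Bounding the midpoint value in (5) from below by $\ell$ gives
$$j_t(y)\le\frac1K\big[F(x_{\pi(t)},y)-\ell(x_{\pi(t)})\big].$$
Since $b_{t,\nu(t)}\ge1/K$, it follows that $c_t(y)\le a\ell(z)$. It remains to write $\ell(z)=\ell(x^*)+\langle G_t(y),z-x^*\rangle$ and use $\ell(x^*)\le F(x^*,y)$. ∎

**Proposition 2.** *In trial $k$, let $E=G_t-\widehat G$ and $\eta=\Lambda\tau/2$. Then $\eta^2=\Lambda B\theta_k$, and for every unit vector $s$ and every $y\in Y$,*
$$0\le\rho_s(y)-\langle E(y),s\rangle\le\eta.\tag{A2}$$

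**Proof.** The middle expression equals $\tau^{-1}[F(q_t+\tau s,y)-F(q_t,y)-\tau\langle G_t(y),s\rangle]$. Convexity and $\Lambda$-smoothness give (A2). The value of $\eta^2$ follows from the choice of $\tau$. ∎

Consider an accepted trial. From (A2),
$$\langle E(y)-E(y'),s\rangle\le\langle\nabla\rho_s,y-y'\rangle+\eta\qquad(y,y'\in Y).$$
Also, $G_t(y)-\widetilde G(y)=E(y)-E(w)$, and hence $g=a(E(v)-E(w))$. Applying these relations with $s_2$ and $s_1$ and using (9), we get
$$\|g\|\le\tfrac12\|v-w\|_M+a\eta,\qquad \|d\|_{M^{-1}}\le\tfrac12\|\delta\|,\tag{A3}$$
$$a\langle G_t(y),\delta\rangle\le a\langle\widetilde G(y),\delta\rangle+\langle g,\delta\rangle+\langle d,y-v\rangle+a\eta\|\delta\|.\tag{A4}$$

For $l\le\nu(t)$, we have $t[l]=t$ and $(t-1)[l]=t-2^l$. For $l>\nu(t)$, we have $t[l]=(t-1)[l]$. Hence
$$V_t(y)-V_{t-1}(y)=W_tS(x_t,y)-\sum_{l=0}^{\nu(t)}b_{t,l}S(x_{t-2^l},y)-aP^*.$$
Since $W_tx_t=au+\sum_lb_{t,l}x_{t-2^l}$, convexity of $r$ gives
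$$W_tr(x_t)\le ar(u)+\sum_lb_{t,l}\,r(x_{t-2^l}).$$
Since $W_t\ge1$ and $\Lambda a^2=1/4$, smoothness gives
$$W_tF(x_t,y)\le W_tF(q_t,y)+a\langle G_t(y),\delta\rangle+\tfrac18\|\delta\|^2.$$
Writing $X=V_t(y)-V_{t-1}(y)+j_t(y)$, we obtain
$$X\le ar(u)+c_t(y)+a\langle G_t(y),\delta\rangle-ah(y)-aP^*+\tfrac18\|\delta\|^2.\tag{A5}$$

Put $\Psi(y)=c_t(y)+a\langle\widetilde G(y),\delta\rangle-ah(y)$, $z^+=u-g$, and $w^\circ=v+M^{-1}d$. The optimality conditions for (8), together with $aG_t(v)=a\widetilde G(v)+g$, yield
$$\Psi(y)\le\Psi(v)+\langle M(v-w),y-v\rangle,\tag{A6}$$
$$ar(u)+a\langle G_t(v),u-x^*\rangle\le ar(x^*)+\langle z-z^+,u-x^*\rangle-\frac{a\sigma}2\|u-x^*\|^2.\tag{A7}$$
By (A1),
$$\Psi(v)+\langle g,\delta\rangle=c_t(v)+a\langle G_t(v),\delta\rangle-ah(v)\le aF(x^*,v)-ah(v)+a\langle G_t(v),u-x^*\rangle.\tag{A8}$$
Substitute (A4), (A6), (A8), and (A7) into (A5), in this order. Since $S(x^*,v)\le P^*$, the result is
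$$X+\frac{a\sigma}2\|u-x^*\|^2\le\langle z-z^+,u-x^*\rangle+\langle M(w^\circ-w),y-v\rangle+a\eta\|\delta\|+\tfrac18\|\delta\|^2.$$

The two inner products satisfy
$$2\langle z-z^+,u-x^*\rangle=\|z-x^*\|^2-\|z^+-x^*\|^2-\|\delta\|^2+\|g\|^2,$$
$$2\langle M(w^\circ-w),y-v\rangle=\|w-y\|_M^2-\|w^\circ-y\|_M^2-\|v-w\|_M^2+\|d\|_{M^{-1}}^2.$$
Projection onto $Y$ gives $\|w^+-y\|_M\le\|w^\circ-y\|_M$. By (A3) and Young's inequality,
$$\tfrac12\|g\|^2\le\tfrac14\|v-w\|_M^2+a^2\eta^2,\qquad \tfrac12\|d\|^2_{M^{-1}}\le\tfrac18\|\delta\|^2,\qquad a\eta\|\delta\|\le\tfrac18\|\delta\|^2+2a^2\eta^2.$$
Therefore
$$X+\frac{a\sigma}2\|u-x^*\|^2\le U(y)-U^+(y)-\tfrac18\|\delta\|^2+3a^2\eta^2.$$
Since $3a^2\eta^2=\frac34\theta_kB$, the lemma follows. ∎

### A2. PROOF OF LEMMA 2

Fix $y\in Y$ and a moment of step $t$. The maps $D_1,\dots,D_t$ are then determined. With these maps held fixed, follow the quantity
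$$Z=\sum_{i=1}^t\|D_i(y)-H_i(y)\|^2$$
from the beginning of the stage. Initially $Z=\sum_{i\le t}\|D_i(y)\|^2$, and $Z$ changes only at rejections.

Consider a rejection in a step $t'\le t$. Just before it, $\sum_{i\in I(t')}(D_i-H_i)=G_{t'}-\widehat G=E$. By (A2), $\langle E(y),s\rangle=\rho(y)-\xi$ for some $\xi\in[0,\eta]$. Since $|I(t')|\le K$, the change in $Z$ is
$$-\frac{2\rho(y)}K\big(\rho(y)-\xi\big)+\frac{|I(t')|}{K^2}\rho(y)^2\le-\frac{\rho(y)^2-2\xi\rho(y)}K\le-\frac{\rho(y)^2}{2K}+\frac{2\eta^2}K.$$
Summing over the rejections and using $Z\ge0$ and $\eta^2=\Lambda B\theta_k$ proves (11).

A convex function $\varphi$ with a $\Lambda$-Lipschitz gradient on $\mathbb R^n$ satisfies [3, Theorem 2.1.5]
$$\varphi(p)\ge\varphi(o)+\langle\nabla\varphi(o),p-o\rangle+\frac1{2\Lambda}\|\nabla\varphi(p)-\nabla\varphi(o)\|^2.$$
Take $\varphi=F(\cdot,y)$ and $o=(x_{\pi(i)}+q_i)/2$. Adding the inequalities for $p=x_{\pi(i)}$ and $p=q_i$, we get
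$$\|G_i(y)-\nabla_xF(x_{\pi(i)},y)\|^2\le4\Lambda K\,j_i(y).$$
Set $\delta_0=0$. Since $\|x_i-q_i\|\le a\|\delta_i\|$ for $0\le i\le t$, we also have
$$\|\nabla_xF(x_{\pi(i)},y)-G_{\pi(i)}(y)\|^2\le\Lambda^2a^2\|\delta_{\pi(i)}\|^2=\frac\Lambda4\|\delta_{\pi(i)}\|^2.$$
Consequently,
$$\|D_i(y)\|^2\le8\Lambda K\,j_i(y)+\frac\Lambda2\|\delta_{\pi(i)}\|^2.$$
Each positive index occurs as $\pi(i)$ at most $K$ times. Summing over $i\le t$ proves (12). ∎

### A3. PROOF OF LEMMA 3

The estimates below hold at every moment of the run. They use (13) and (15) only for completed steps and stages, so they do not presuppose termination.

**Proposition 3.** *In each stage, all points $x_t$ and $q_t$ lie within distance $9\sqrt B$ of $x^*$.*

**Proof.** Since $Y$ is compact, the minimax theorem provides $y^*\in Y$ with $S(x,y^*)\ge P^*$ for all $x$. Hence $V_t(y^*)\ge0$. By (15) and $\sum_k\theta_k<1/2$, the right-hand side of (13) is at most $5B/2$. Thus every center $z$ satisfies $\|z-x^*\|^2\le5B$, and every accepted step satisfies $\|\delta_t\|^2\le40B$. It follows that
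$$\|u_t-x^*\|\le(\sqrt5+\sqrt{40})\sqrt B<9\sqrt B.$$

The points $x_t$ and $q_t$ are convex combinations of $x_0$, the points $u_i$, and the centers $z$. It therefore suffices to check the claim for $x_0$. In the first stage, it follows from (14). If the preceding stage left $B$ unchanged, it follows by induction. Otherwise $A\mu\ge1$, and strong convexity together with (15) gives
$$\|x_0-x^*\|^2\le2A\big(P(x_0)-P^*\big)\le\tfrac52B.\qquad∎$$

Proposition 3 implies $\|D_i(y)\|\le18\Lambda\sqrt B$ for all $y\in Y$. By (11) and $K\ge2$, the rejections of any one stage satisfy
$$\gamma\sum_{\rm rej}\rho(y)^2\le\frac{81N\Lambda B}K+\frac B{4K^2}\le3N^3B\qquad(y\in Y).$$

Let $e_1,\dots,e_m$ be the coordinate vectors. By (3), the points $\pm e_i/m$ belong to $Y$. Since $\rho$ is affine,
$$(\partial_i\rho)^2=\frac{m^2}4\big(\rho(e_i/m)-\rho(-e_i/m)\big)^2\le\frac{m^2}2\big(\rho(e_i/m)^2+\rho(-e_i/m)^2\big).$$
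Therefore each diagonal entry of $M/B$ grows by at most $3m^2\bar N^3$ during a stage. This matrix is initially the identity and does not change between stages. By Hadamard's inequality, at all times
$$\det(M/B)\le\big(1+3Tm^2\bar N^3\big)^m.\tag{A9}$$

On the other hand, (9) fails at each rejection. The determinant is then multiplied by
$$1+\gamma\|\nabla\rho\|_{M^{-1}}^2>1+\frac\gamma{4a^2}=1+\frac1{8K^2}\ge\exp\Big(\frac1{9\bar K^2}\Big).$$
Comparing this with (A9) proves the lemma. ∎

### A4. PROOF OF THEOREM 2

Take $x^{\rm in}=0$, $r(x)=\frac\mu2\|x\|^2$, and $h=0$, and let $Y$ be the unit ball. It suffices to prove the two lower bounds separately.

**The term $m$.** We use a chain with a resisting oracle, as in [17, 18]. Let $p=\lceil m/2\rceil$ and $n\ge2p$. For orthonormal systems $\phi_1,\dots,\phi_p\in\mathbb R^n$ and $\psi_1,\dots,\psi_p\in\mathbb R^m$, put
$$t_0(x)=1,\qquad t_i(x)=\frac{\sqrt p}R\langle\phi_i,x\rangle,\qquad F(x,y)=\beta\sum_{i=1}^p\langle\psi_i,y\rangle\big(t_i(x)-t_{i-1}(x)\big),$$
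where $\beta=\sqrt p\,(2\varepsilon+\mu R^2)$. Then
$$P(x)=\frac\mu2\|x\|^2+\beta\Big(\sum_{i=1}^p\big(t_i(x)-t_{i-1}(x)\big)^2\Big)^{1/2}.$$
The second term vanishes at the point $Rp^{-1/2}\sum_i\phi_i$, which has norm $R$. Hence $P^*\le\mu R^2/2$, and some minimizer has norm at most $R$. Assumptions 1–4 therefore hold.

Suppose that a method makes at most $p-1$ calls. Adding dummy calls if needed, assume that it makes exactly $p-1$. Choose $\psi_1$ arbitrarily. On receiving the $j$th query $(x^j,y^j)$, choose unit vectors
$$\phi_j\perp x^1,\dots,x^j,\phi_1,\dots,\phi_{j-1},\qquad \psi_{j+1}\perp y^1,\dots,y^j,\psi_1,\dots,\psi_j.$$
When the method outputs $x^p$, choose $\phi_p$ by the same rule. These choices are possible because $n\ge2p$ and $m\ge2p-1$.

We have $t_i(x^j)=0$ for $i\ge j$ and $\langle\psi_i,y^j\rangle=0$ for $i>j$. Thus the $j$th answer depends only on the vectors with indices at most $j$, and all answers agree with the final function $F$. Since $t_0=1$ and $t_p(x^p)=0$, the Cauchy–Schwarz inequality gives
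$$P(x^p)\ge\beta/\sqrt p>P^*+\varepsilon.$$
So at least $\lceil m/2\rceil\ge1$ calls are necessary.

**The term $\sqrt\kappa\,\lambda$.** Take $f=0$. We use two classical bounds; see [17, Chapter 7] and also [3, Theorems 2.1.7 and 2.1.13]. There is an absolute constant $c\in(0,1/2]$ such that the following holds for every deterministic first-order method making $k\ge1$ calls in sufficiently high dimension.

* For some convex $L$-smooth $f_0$ with a minimizer of norm at most $R$, the error in $f_0$ is at least $cLR^2/k^2$.
* If $0<\mu\le L$, then for some convex $L$-smooth $f_0$, the function $f_0+r$ has a minimizer of norm at most $R$, and the error in $f_0+r$ is at least $c\mu R^2\exp\big(-k/(c\sqrt{L/\mu})\big)$.

In the first example, $P=f_0+r$ also has a minimizer of norm at most $R$, and the error in $P$ is at least $cLR^2/k^2-\mu R^2/2$. Hence $k=\Omega(\sqrt\kappa)$. This suffices when $\varepsilon\ge c^2\mu R^2$, because then $\lambda=O(1)$. When $\varepsilon<c^2\mu R^2$, the second example gives
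$$k\ge\frac c2\sqrt{\frac L\mu}\,\ln\frac{\mu R^2}\varepsilon=\Omega(\sqrt\kappa\,\lambda).\qquad∎$$
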